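\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem*{remark}{Remark}

\newcommand{\Log}{\operatorname{Log}}
\newcommand{\Exp}{\operatorname{Exp}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ZD}{\operatorname{ZD}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
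\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fz}{\mathfrak{z}}

\title{\bf The volume of intrinsic zonoid depth regions\\ for positive definite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The intrinsic zonoid depth of Chau, Ombao and von Sachs orders positive definite matrices through nested sets of weighted Karcher means. We ask how large these sets can be. For a sample of $n$ real or complex $d\times d$ matrices normalized to determinant one, we show that the set of positive depth has Riemannian volume bounded in terms of $n$ and $d$ alone, however far apart the observations lie. This is a case of a general theorem: top-dimensional simplices of weighted Karcher means have uniformly bounded volume in every symmetric space of noncompact type. For a distribution of Hermitian matrices with intrinsic variance $\sigma^2$, the region at a fixed depth level in $(0,1)$ has volume at most a constant times $\min\{\sigma^{d^2},\sigma^{d(d+1)/2}\}$, although balls of radius $\sigma$ grow exponentially. For large $\sigma$, some distributions give volume at least of order $\sigma^d/(\log\sigma)^{d-1}$. As an application, in samples from $\Exp(tA)$, where $A$ has a density, the proportion of observations tied at the lowest in-sample depth tends to one if $t\to\infty$ and $\log n=o(t)$.
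\end{abstract}

\section{Introduction}\label{sec:1}

A data depth describes the location of a distribution by its deepest point and the dispersion by the size of its central regions. The volume of these regions is the scale curve of Liu et al.\ (1999). For the zonoid depth of Koshevoy and Mosler (1997), it is also the basis of multivariate Gini indices, see Mosler (2002). In $\mathbb{R}^N$ it behaves as one expects: spreading out the data by a factor $t$ multiplies the volume by $t^N$.

Chau et al.\ (2017) extended the zonoid depth to Hermitian positive definite (HPD) matrices with the affine-invariant metric. Their regions consist of the Karcher means of all reweightings of the data by weights below a given bound. The aim of this paper is to find out how large these regions can be. Since the volume of a ball grows exponentially with its radius, one might expect them to be far larger than their Euclidean counterparts. We show that, for widely dispersed data, the opposite is true. Once the determinant is factored out, the volume of a sample region has an upper bound that depends on the data only through the sample size. For a population of HPD matrices, the volume grows at most polynomially in the standard deviation, with a smaller exponent than in a Euclidean space of the same dimension.

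The first result is a statement about the simplices formed by the weighted means of Karcher (1977), which also underlie the barycentric subspaces of Pennec (2018). In pinched negative curvature, even the geodesic convex hull of $n$ points has bounded volume (Bowditch, 1994), and in hyperbolic space the bound is linear in $n$ (Benjamini and Eldan, 2012). These results cover $2\times2$ matrices only, as larger matrices of determinant one contain flat planes. In higher rank, the closest work is that of Lafont and Schmidt (2006), extended to lower dimensions by Kim and Kim (2015) and Lafont and Wang (2019). Following Besson et al.\ (1995), they replace each vertex by a diffuse measure at infinity, and they bound the volume of the resulting simplex by a Jacobian estimate of Connell and Farb (2003). That estimate concerns directions in one regular orbit and excludes real $3\times3$ matrices. The directions from a Karcher mean to the observations are arbitrary, and for such directions the estimate is false, see Section \ref{sec:3}. Volume bounds are also known for projective simplices, which in the matrix cone consist of arithmetic means, see Bucher-Karlsson (2007) and, in general convex projective geometry, Tamburelli (2026). To our knowledge, no uniform bound was known for Karcher simplices in an irreducible space of higher rank.

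From this literature we take two ideas: differentiating the barycenter equation, and offsetting small eigenvalues of the Hessian by small eigenvalues of a second moment matrix. We add two others. The directions in which the Hessian degenerates are organized into a chain of Lie subalgebras, and the Weyl chambers in which the vertices are seen serve as additional coordinates on the simplex. Together, these handle singular directions and remove the low-dimensional exceptions.

Section \ref{sec:2} fixes notation. Section \ref{sec:3} treats sample regions and Section \ref{sec:4} treats population regions. In Section \ref{sec:5}, we apply the sample bound to ties among depth ranks. The proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:2}

\subsection{Scale and shape of positive definite matrices}

Let $d\ge2$. Write $\mathcal{H}$ for the Hermitian $d\times d$ matrices, with Frobenius norm $|\cdot|$ and the associated Lebesgue measure, and $\M\subset\mathcal{H}$ for the positive definite ones. In normal coordinates at $y\in\M$, a matrix $x$ is represented by
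\[
V_y(x)=\Log(y^{-1/2}xy^{-1/2}),
\]
and the affine-invariant distance is $\delta_R(y,x)=|V_y(x)|$. The Riemannian volume of $\M$ has density
\begin{equation}\label{eq:J}
J(A)=\prod_{i<j}\left(\frac{\sinh((a_i-a_j)/2)}{(a_i-a_j)/2}\right)^{2}
\end{equation}
in the coordinates $y=\Exp(A)$, where $a_1,\ldots,a_d$ are the eigenvalues of $A$.

The \emph{scale} of $y$ is $s(y)=d^{-1/2}\log\det y$ and its \emph{shape} is $\tilde y=y/(\det y)^{1/d}$. The map $y\mapsto(s(y),\tilde y)$ is an isometry from $\M$ onto $\mathbb{R}\times\M_1$, where $\M_1=\mathrm{SL}(d,\mathbb{C})/\mathrm{SU}(d)$ has dimension $N=d^2-1$. The same holds for real symmetric matrices, with $\M_1=\mathrm{SL}(d,\mathbb{R})/\mathrm{SO}(d)$, $N=d(d+1)/2-1$, and exponent $1$ in \eqref{eq:J}. Throughout, $\vol$ is the full-dimensional Riemannian volume of the space under consideration.

\subsection{Symmetric spaces}

Both shape spaces are symmetric spaces of noncompact type. We recall some standard facts, see Helgason (1978). Every such space is a Riemannian product of irreducible ones. An irreducible one has the form $\X=G/K$, with base point $o$, where the Lie algebra $\fg=\fk\oplus\fp$ is simple and $\fp\cong T_o\X$. Let $\theta$ be the Cartan involution, equal to $1$ on $\fk$ and $-1$ on $\fp$. The metric extends to an inner product on $\fg$ such that $\fk\perp\fp$ and the adjoint of $\ad Y=[Y,\cdot\,]$ is $-\ad\theta Y$. For $u\in\fp$, the operator $\ad u$ is therefore symmetric. It exchanges $\fk$ and $\fp$, and its absolute value $|\ad u|$ preserves both.

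The maximal abelian subspaces $\fa\subset\fp$ have a common dimension $r$, the rank. Each gives an irreducible root system and an orthogonal decomposition $\fp=\fa\oplus\bigoplus_{\gamma>0}\fp_\gamma$ over the positive roots, with $(\ad u)^2=\gamma(u)^2$ on $\fp_\gamma$ for $u\in\fa$. A vector is \emph{regular} if it lies in some $\fa$ and no root vanishes on it. Almost every vector is regular. If $y=go$ and $g^{-1}x=\exp(V)o$ with $V\in\fp$, then in the frame $g$ the function $\frac12\delta_R(\cdot,x)^2$ has gradient $-V$ and Hessian $\ad V\coth(\ad V)$ at $y$. In the matrix coordinates above, where $\Exp(A)=\exp(A/2)o$, the Hessian reads $\frac12\ad V\coth(\frac12\ad V)$.

\subsection{Zonoid regions and Karcher hulls}

Let $P_2(\M)$ be the set of distributions with a finite second moment. Each $\nu\in P_2(\M)$ has a unique intrinsic mean $\mu$, characterized by $\int V_\mu\,d\nu=0$, and intrinsic variance $\sigma^2=\int|V_\mu|^2\,d\nu$. For $0<\alpha\le1$, the intrinsic zonoid region of Chau et al.\ (2017) is
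\[
D_\alpha(\nu)=\Big\{y\ :\ \int wV_y\,d\nu=0\ \text{ for some measurable } w \text{ with } 0\le w\le \tfrac1\alpha,\ \int w\,d\nu=1\Big\}.
\]
The depth is $\ZD(\nu,y)=\sup\{\alpha:y\in D_\alpha(\nu)\}$, with $\sup\emptyset=0$. The Hessian of $\frac12\int w\,\delta_R(\cdot,x)^2\,d\nu$ is at least the identity, so the point $y$ belonging to a weight function $w$ satisfies
\begin{equation}\label{eq:strong}
\delta_R(y,z)\le\Big|\int wV_z\,d\nu\Big|\qquad\text{for all } z\in\M .
\end{equation}
In particular, $y$ is a weak-$*$ continuous function of $w$, and $D_\alpha(\nu)$ is compact.

\begin{defn}[Karcher hull]
The Karcher hull $\K(x_1,\ldots,x_n)$ is the set of minimizers of the functions $\sum_i\lambda_i\delta_R(\cdot,x_i)^2$, as $\lambda$ ranges over all probability vectors. Equivalently, it is the set of $y$ for which $0$ lies in the convex hull of the tangent vectors $\Log_y(x_i)$.
\end{defn}

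If $\nu_n$ is the empirical distribution of $x_1,\ldots,x_n$, then $\K(x_1,\ldots,x_n)=\{y:\ZD(\nu_n,y)>0\}$. Chau et al.\ (2017) identify this set with the geodesic convex hull, and treat the regions as geodesically convex. We use neither statement, and we claim no bound for the geodesic convex hull, which contains $\K$.

\section{Volume of sample depth regions}\label{sec:3}

Our main result does not depend on the matrix structure, so we state it in general.

\begin{theorem}\label{thm:hull}
Let $\X$ be a symmetric space of noncompact type and dimension $N$. There is a finite constant $v(\X)$ such that, for all $n\ge1$ and all $x_1,\ldots,x_n\in\X$,
\[
\vol\,\K(x_1,\ldots,x_n)\ \le\ v(\X)\binom{n-1}{N}.
\]
\end{theorem}

Weighted means in a Riemannian product are computed factor by factor. This gives the following bounds, which apply to all sample zonoid regions at once.

\begin{cor}\label{cor:sample}
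Let $x_1,\ldots,x_n$ be real symmetric or complex Hermitian positive definite matrices with empirical distribution $\nu_n$, and let $v=v(\M_1)$. With volumes taken in $\M_1$ and $\M$ respectively,
\begin{align*}
\vol\{\tilde y:\ZD(\nu_n,y)>0\}&\le v\binom{n-1}{N},\\
\vol\{y:\ZD(\nu_n,y)>0\}&\le v\binom{n-1}{N}\Big(\max_i s(x_i)-\min_i s(x_i)\Big).
\end{align*}
\end{cor}

\begin{remark}
If every shape in the sample occurs at the same two scales, the hull is the product of an interval and the hull of the shapes. The linear dependence on the range of the scales is therefore the correct one. For the same reason, Theorem \ref{thm:hull} fails as soon as a Euclidean factor is added to $\X$.
\end{remark}

\begin{remark}
Chau et al.\ (2017) point out that one outlier can carry the deepest point arbitrarily far. In a Euclidean space, one outlier also makes the volume of a full-dimensional hull arbitrarily large. Here, the volume of the set of shapes of positive depth stays bounded even if every observation is replaced.
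\end{remark}

\begin{example}
For any distribution on $\X$, define an intrinsic simplicial depth of $y$ as the probability that $y\in\K(X_0,\ldots,X_N)$, where the $X_i$ are independent draws. By Fubini's theorem, this function has integral at most $v(\X)$. Its region at level $\alpha$ thus has volume at most $v(\X)/\alpha$, whatever the distribution.
\end{example}

The proof of Theorem \ref{thm:hull} rests on the following determinant inequality.

\begin{lemma}\label{lem:det}
Let $\fg=\fk\oplus\fp$ be simple with $N=\dim\fp\ge3$. There are constants $c,\kappa>0$ with the following property. For finitely many unit vectors $u_i$ spanning $\fp$, and weights $w_i>0$ with sum one, define operators on $\fp$ by
\begin{equation}\label{eq:HS}
H=\sum_i w_i\,|\ad u_i|,\qquad S=\sum_i w_i^2\,u_iu_i^{T}.
\end{equation}
Then
\[
\Delta:=\det(H)\,\det(I+S^{-1}H)\ \ge\ c\,(\det S)^{-\kappa}.
\]
\end{lemma}

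\begin{remark}
The estimate of Connell and Farb (2003) states that $\det(\mathbf{E}\,uu^T)^{1/2}\le C\det(\mathbf{E}|\ad u|)$ when $u$ is distributed on a fixed regular orbit. It does not extend to all directions. For HPD matrices, put mass $1-\epsilon$ on the unit vectors proportional to $\pm\mathrm{diag}(d-1,-1,\ldots,-1)$ and spread the rest uniformly. The two sides have orders $\epsilon^{(d^2-2)/2}$ and $\epsilon^{(d-1)^2}$, so their ratio is unbounded for every $d\ge3$.
\end{remark}

\begin{remark}
The map from weights to means is equivariant, compatible with faces, and injective where its Jacobian is nonzero. Thurston's straightening argument, as presented by Lafont and Schmidt (2006), then bounds the simplicial volume of a closed oriented manifold $M$ covered by $\X$ from below by $\vol(M)/v(\X)$. Positivity of this invariant is known from the works cited in Section \ref{sec:1}, where different spaces require different simplices. By Theorem \ref{thm:hull}, Karcher simplices suffice for all of them.
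\end{remark}

\section{Volume of population depth regions}\label{sec:4}

The bound in Corollary \ref{cor:sample} grows with $n$, so it does not pass to general distributions. In this section the matrices are complex Hermitian, and $\omega_q$ is the volume of the unit ball in $\mathbb{R}^q$.

\begin{theorem}\label{thm:pop}
Let $\nu\in P_2(\M)$ be a distribution of HPD matrices with intrinsic variance $\sigma^2$. Let $0<\alpha<1$ and $T=\sigma\sqrt{2(1-\alpha)/\alpha^{3}}$. Then
\[
\vol D_\alpha(\nu)\ \le\ \int_{\{A\in\mathcal{H}\,:\,|A|\le T\}}\ \prod_{i<j}\frac{1}{1+|a_i-a_j|}\ dA\ \le\ \min\Big\{\omega_{d^2}T^{d^2},\ C_d\,T^{d(d+1)/2}\Big\},
\]
where $C_d$ depends only on $d$.
\end{theorem}

The proof uses a substitute for the change of variables by the gradient of a convex function. Let $\tau(x)=x/(1-e^{-x})$ and define
\[
p(y)=-\int V_y\,d\nu,\qquad L(y)=\int\tau(-\ad V_y)\,d\nu .
\]
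Here $p$ is the gradient of the Fr\'echet function $\frac12\int\delta_R(\cdot,x)^2\,d\nu$, and $L(y)$ is a positive Hermitian operator on the complex vector space $\mathbb{C}^{d\times d}$.

\begin{lemma}\label{lem:MA}
Let $\nu\in P_2(\M)$, and let $\psi:\mathcal{H}\to[0,\infty)$ be continuous, compactly supported and invariant under unitary conjugation. Then
\[
\int_\M\psi(p(y))\,\det L(y)\ d\!\vol(y)\ \le\ \int_{\mathcal{H}}\psi(A)\,dA,
\]
with equality if $\nu$ has compact support.
\end{lemma}

The right-hand side does not involve $\nu$. The lemma applies a classical principle of symplectic geometry, the invariance of the measure of Duistermaat and Heckman (1982), to the Fr\'echet function. We prove it by the deformation method of Moser (1965).

Polynomial growth does occur, and it is faster than the linear growth that the scale alone can produce.

\begin{prop}\label{prop:lower}
Let $0<\alpha<1$. There is a constant $c=c(d,\alpha)>0$ such that, for all sufficiently large $\sigma$, some compactly supported distribution $\nu$ of HPD matrices with intrinsic variance $\sigma^2$ satisfies
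\[
\vol D_\alpha(\nu)\ \ge\ c\,\sigma^d/(\log\sigma)^{d-1}.
\]
\end{prop}

\section{Application: Ties among depth ranks}\label{sec:5}

Rank-based procedures order the observations by their depths $\ZD(\nu_n,X_i)$, which are at least $1/n$. An observation exceeds this value only if it lies in the Karcher hull of the others. By Theorem \ref{thm:hull}, this is unlikely whenever the shapes are spread over a large volume.

\begin{prop}\label{prop:ties}
Let $X_1,\ldots,X_n$, $n\ge2$, be i.i.d.\ real or complex positive definite matrices whose shapes have a density $f$ with respect to the volume on $\M_1$. For every $\epsilon>0$,
\[
\mathbf{P}\big(\ZD(\nu_n,X_1)>1/n\big)\ \le\ \mathbf{P}\big(f(\tilde X_1)>\epsilon\big)+\epsilon\,v(\M_1)\binom{n-2}{N}.
\]
\end{prop}

\begin{example}
Let $X_1=\Exp(tA)$, where $A$ has a Lebesgue density. This includes the Riemannian log-normal distributions used by Chau et al.\ (2017). If the traceless part $A_0$ of $A$ has density $\varphi$, then
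\[
f(\tilde X_1)=t^{-N}\varphi(A_0)/J(tA_0),
\]
which almost surely decays exponentially in $t$. Let $t\to\infty$ with $\log n=o(t)$, and take $\epsilon=n^{-N}/t$. Both terms of the bound tend to zero, so the proportion of observations with depth exactly $1/n$ tends to one in probability. In contrast, the Euclidean zonoid depths of the matrices $\Log(X_i)$ do not depend on $t$.
\end{example}

\section{Concluding remarks}

The volume of an intrinsic zonoid region responds linearly to the spread of the log-determinants in a sample, but its response to the spread of the shapes is bounded. It should therefore be used with care as a measure of dispersion.

Three quantitative questions remain open. First, our proof uses compactness and does not give a value for $v(\X)$. Second, we have not determined the best dependence on $n$ in Theorem \ref{thm:hull}; in hyperbolic space it is linear, which is smaller than our bound. Third, Theorem \ref{thm:pop} and Proposition \ref{prop:lower} only place the worst-case growth exponent of population regions between $d$ and $d(d+1)/2$. The proof of Theorem \ref{thm:pop} uses the complex structure and does not cover real matrices.

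\begin{small}
\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Benjamini, I. and R. Eldan (2012). Convex hulls in the hyperbolic space. \emph{Geom. Dedicata} 160, 365--371.
\item Besson, G., G. Courtois and S. Gallot (1995). Entropies et rigidit\'es des espaces localement sym\'etriques de courbure strictement n\'egative. \emph{Geom. Funct. Anal.} 5, 731--799.
\item Bowditch, B. H. (1994). Some results on the geometry of convex hulls in manifolds of pinched negative curvature. \emph{Comment. Math. Helv.} 69, 49--81.
\item Bucher-Karlsson, M. (2007). Simplicial volume of locally symmetric spaces covered by $\mathrm{SL}_3\mathbb{R}/\mathrm{SO}(3)$. \emph{Geom. Dedicata} 125, 203--224.
\item Chau, J., H. Ombao and R. von Sachs (2017). Intrinsic data depth for Hermitian positive definite matrices. arXiv:1706.08289.
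\item Connell, C. and B. Farb (2003). The degree theorem in higher rank. \emph{J. Differential Geom.} 65, 19--59. Erratum in volume 105 (2017).
\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Duistermaat, J. J. and G. J. Heckman (1982). On the variation in the cohomology of the symplectic form of the reduced phase space. \emph{Invent. Math.} 69, 259--268.
\item Helgason, S. (1978). \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press.
\item Karcher, H. (1977). Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.} 30, 509--541.
\item Kim, S. and I. Kim (2015). Simplicial volume, barycenter method, and bounded cohomology. arXiv:1503.02381.
\item Koshevoy, G. and K. Mosler (1997). Zonoid trimming for multivariate distributions. \emph{Ann. Statist.} 25, 1998--2017.
\item Lafont, J.-F. and B. Schmidt (2006). Simplicial volume of closed locally symmetric spaces of non-compact type. \emph{Acta Math.} 197, 129--143.
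\item Lafont, J.-F. and S. Wang (2019). Barycentric straightening and bounded cohomology. \emph{J. Eur. Math. Soc.} 21, 381--403.
\item Liu, R. Y., J. M. Parelius and K. Singh (1999). Multivariate analysis by data depth: descriptive statistics, graphics and inference. \emph{Ann. Statist.} 27, 783--858.
\item Moser, J. (1965). On the volume elements on a manifold. \emph{Trans. Amer. Math. Soc.} 120, 286--294.
\item Mosler, K. (2002). \emph{Multivariate Dispersion, Central Regions and Depth}. Springer.
\item Pennec, X. (2018). Barycentric subspace analysis on manifolds. \emph{Ann. Statist.} 46, 2711--2746.
\item Tamburelli, A. (2026). Positivity of simplicial volume of convex projective manifolds. arXiv:2611.20237.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1051--1094.
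\end{list}
\end{small}

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma \ref{lem:det}}

\begin{proof}
Constants depend only on $\fg$ and its inner product. The formula for $H$ in \eqref{eq:HS} defines an operator on all of $\fg$ that preserves $\fk$ and $\fp$. It is positive definite, because the $u_i$ generate $\fg$, which has trivial center. Write $H(Y)=\langle HY,Y\rangle$, and similarly $S(Y)$. The symbol $\det$ refers to $\fp$, and $\det_E$ refers to the restriction of a quadratic form to a subspace $E\subset\fp$. Let $h$ be the smallest eigenvalue of $H$ on $\fp$. By compactness of the unit sphere, the norm of $H$ is bounded above and its trace on $\fp$ is bounded away from zero.

\medskip\noindent\textbf{Step 1: three inequalities.} We have
\begin{align}
H([Y,Y'])&\le C\,\big(H(Y)+H(Y')\big) &&\text{for unit vectors } Y,Y'\in\fg,\label{eq:leib}\\
S([Y,Y'])&\le H(Y)\,H(Y') &&\text{for } Y\in\fp,\ Y'\in\fk,\label{eq:cs}\\
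\Delta&\ge \det(H)\,{\det}_E(H)/{\det}_E(S) &&\text{for all subspaces } E\subset\fp.\label{eq:sub}
\end{align}
For \eqref{eq:leib}, split $Y$ and $Y'$ into eigenvectors $Y_a$ and $Y'_b$ of $\ad u_i$ with eigenvalues $a$ and $b$. Then
\[
|\ad u_i|^{1/2}[Y,Y']=\sum_{a,b}|a+b|^{1/2}[Y_a,Y'_b].
\]
Use $|a+b|^{1/2}\le|a|^{1/2}+|b|^{1/2}$, take squared norms, and average over $i$. For \eqref{eq:cs}, the Cauchy--Schwarz inequality gives
\[
\langle u_i,[Y,Y']\rangle^2=\langle(\ad u_i)Y,Y'\rangle^2\le\langle|\ad u_i|Y,Y\rangle\,\langle|\ad u_i|Y',Y'\rangle .
\]
Multiply by $w_i^2$ and sum. For \eqref{eq:sub}, the ratio $\det_E(H)/\det_E(S)$ is the determinant of a compression of $S^{-1/2}HS^{-1/2}$. By interlacing, it is at most $\det(I+S^{-1}H)$.

\medskip\noindent\textbf{Step 2: reduction to a degenerating sequence.} It suffices to find $\epsilon>0$ such that $\Delta\ge h^{-\epsilon}$ whenever $h\le\epsilon$. Indeed, since $\Delta\ge h^N$, we then have $\Delta\ge c\,h^{-\epsilon}$ for all $h$. Together with $\Delta\ge h^{2N}/\det S$, this gives $\Delta^{1+2N/\epsilon}\ge c'/\det S$, which is the lemma.

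Suppose no such $\epsilon$ exists. Then there is a sequence of families $(u_i,w_i)$ along which
\begin{equation}\label{eq:contra}
h\to0\qquad\text{and}\qquad\Delta\le h^{-o(1)}.
\end{equation}
We suppress the index of the sequence and pass to subsequences freely.

\medskip\noindent\textbf{Step 3: a chain of subalgebras.} Choose an orthonormal eigenbasis $(e_a)$ of $H$ on $\fg$, with each vector in $\fk$ or in $\fp$. We may assume that $e_a\to\bar e_a$ and $\log H(e_a)/\log h\to t_a\in[0,\infty]$. Among the vectors in $\fp$, the smallest exponent $t_a$ is $0$ and the largest is $1$. For $0\le t\le1$, put
\[
\fl_t=\operatorname{span}\{\bar e_a:t_a\ge t\},\qquad \fp_t=\fl_t\cap\fp .
\]
These spaces are $\theta$-stable. As functions of $t$ they are decreasing, piecewise constant and left-continuous. Moreover, $\fl_0=\fg$, and $0\ne\fp_t\ne\fp$ for $t>0$. Expanding in the basis $(e_a)$ shows that
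\begin{equation}\label{eq:limit}
Y\to\bar Y\ \text{ and }\ H(Y)\le h^{t+o(1)}\quad\Longrightarrow\quad\bar Y\in\fl_t .
\end{equation}
By \eqref{eq:leib} and \eqref{eq:limit}, each $\fl_t$ is a Lie subalgebra. As it is $\theta$-stable, it also preserves $\fl_t^\perp$.

Put $\fd_t=[\fl_t,\fl_t]$ and $\fm_t=[\fl_t,\fg]$. For $s\le t$, the spaces $\fl_s$ and $\fl_s^\perp$ are both preserved by $\fl_t$. Hence $\fm_t=[\fl_t,\fl_s]\oplus[\fl_t,\fl_s^\perp]$, and
\begin{equation}\label{eq:inter}
\fd_s\cap\fm_t\subset\fl_s\cap\fm_t=[\fl_s,\fl_t].
\end{equation}

\medskip\noindent\textbf{Step 4: the exponent of $\Delta$.} We claim that for every fixed subspace $E\subset\fp$,
\begin{equation}\label{eq:Gamma}
\Delta\ge h^{-\Gamma(E)+o(1)},\qquad\text{where }\ \Gamma(E)=\int_0^1 q_E(t)\,dt
\end{equation}
and
\[
q_E(t)=\dim(E\cap\fd_t)+\dim(E\cap\fm_t)-\dim\fp_t-\dim(E\cap\fp_t).
\]
Any two flags in a vector space admit a common adapted basis. Choose such a basis of $E$ for the flags $(E\cap\fd_t)$ and $(E\cap\fm_t)$. For a basis vector $\bar f$, let $s$ and $t$ be the largest parameters with $\bar f\in\fd_s$ and $\bar f\in\fm_t$. They exist because $\fd_0=\fm_0=\fg$, and $s\le t$.

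By \eqref{eq:inter}, $\bar f=\sum c_{ab}[\bar e_a,\bar e_b]$, where the sum is over pairs with $t_a\ge s$ and $t_b\ge t$. Projecting onto $\fp$, we keep only the pairs with one member in $\fp$ and one in $\fk$. The vectors $f=\sum c_{ab}[e_a,e_b]\in\fp$ converge to $\bar f$, and \eqref{eq:cs} gives $S(f)\le h^{s+t+o(1)}$. Let $E'$ be the span of the vectors $f$, so that $E'\to E$. By Hadamard's inequality,
\[
{\det}_{E'}(S)\le h^{\int_0^1(\dim(E\cap\fd_t)+\dim(E\cap\fm_t))\,dt+o(1)}.
\]
Next, take a convergent orthonormal eigenbasis of the form $H$ restricted to $E'$, with convergent exponents. These exponents lie in $[0,1]$. By \eqref{eq:limit}, at most $\dim(E\cap\fp_t)$ of them are at least $t$. Thus
\[
{\det}_{E'}(H)\ge h^{\int_0^1\dim(E\cap\fp_t)\,dt+o(1)},\qquad \det(H)=h^{\int_0^1\dim\fp_t\,dt+o(1)}.
\]
Applying \eqref{eq:sub} to $E'$ proves \eqref{eq:Gamma}. To contradict \eqref{eq:contra}, it remains to find $E$ with $\Gamma(E)>0$.

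\medskip\noindent\textbf{Step 5: two algebraic facts.}

(i) \emph{For $t>0$, the action of $\fl_t$ on $\fl_t^\perp$ is faithful.} Its kernel is an ideal of $\fl_t$ that commutes with $\fl_t^\perp$. It is therefore a proper ideal of the simple algebra $\fg$, and so it is zero.

(ii) \emph{If $\fb\subset\fp$ is abelian of dimension $k\ge1$, then $\dim[\fb,\fk]\ge k(2r-k+1)/2$.} Choose a maximal abelian $\fa\supset\fb$, and $z\in\fb$ such that every root vanishing on $z$ vanishes on $\fb$. Choose simple roots that are nonnegative on $z$. At most $r-k$ of them vanish on $z$. The Dynkin diagram is a tree, and for each unordered pair of nodes, possibly equal, the sum of the simple roots along the path between them is a root $\gamma$. If one of the two end nodes is positive on $z$, then $\gamma(z)>0$ and $\fp_\gamma\subset[z,\fk]$. There are at least $\binom{r+1}{2}-\binom{r-k+1}{2}=k(2r-k+1)/2$ such pairs.

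\medskip\noindent\textbf{Step 6: the choice of $E$.}

\emph{Case 1: some $\fp_t$ is a maximal abelian subspace $\fa$.} Take $E=\fp\cap\fa^\perp=[\fa,\fk]$. The parameters with $\fp_t\subset\fa$ form an interval of positive length. For these, $E\cap\fp_t=0$ and $[\fp_t,\fk]\subset E\cap\fm_t$, so
\[
q_E(t)\ge\dim[\fp_t,\fk]-\dim\fp_t>0 .
\]
The last inequality follows from (ii) if $r\ge2$. If $r=1$, the difference is $N-2>0$.

For the remaining $t>0$ we have $\fa\subset\fl_t$. Then $E\subset[\fa,\fl_t]\oplus[\fa,\fl_t^\perp]$, which shows that $E\subset\fm_t$ and $E\cap\fp_t\subset\fd_t$. Hence
\[
q_E(t)\ge N-r-\dim\fp_t=\dim(\fl_t^\perp\cap\fp)-r .
\]
By (i), the roots of $\fa$ that occur in $\fl_t^\perp$ span the dual of $\fa$. So at least $r$ pairs $\pm\gamma$ occur. Each contributes a nonzero vector $Y-\theta Y\in\fp_\gamma\cap\fl_t^\perp$, where $Y$ is a root vector. Thus $q_E(t)\ge0$, and $\Gamma(E)>0$.

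\emph{Case 2: no $\fp_t$ is maximal abelian.} Let $\fz_t$ be the center of $\fl_t$, which is the orthogonal complement of $\fd_t$ in $\fl_t$. Let $k_t=\dim(\fz_t\cap\fp)$. Then $k_t<r$, since otherwise $\fp_t$ would commute with a maximal abelian subspace that it contains, and would equal it. From $\fl_t=\fz_t\oplus\fd_t$ and $\fm_t=\fd_t\oplus[\fl_t,\fl_t^\perp]$ we get
\[
q_\fp(t)=\dim\big([\fl_t,\fl_t^\perp]\cap\fp\big)-2k_t .
\]
Let $t>0$. For $0\ne Y\in\fp_t$, the symmetric operator $\ad Y$ is nonzero on $\fl_t^\perp$ by (i), and it exchanges $\fl_t^\perp\cap\fk$ and $\fl_t^\perp\cap\fp$. It is therefore nonzero on $\fl_t^\perp\cap\fk$, and $q_\fp(t)\ge1$ if $k_t=0$. If $1\le k_t<r$, then $[\fz_t\cap\fp,\fk]\subset[\fl_t,\fl_t^\perp]\cap\fp$, and (ii) gives $q_\fp(t)\ge k_t(r+2)/2-2k_t\ge0$.

Let $\fl$ be the common value of $\fl_t$ for small $t>0$. If its center meets $\fp$ trivially, then $\Gamma(\fp)>0$. Otherwise, take a nonzero central $z\in\fl\cap\fp$ and put $E=\fp\cap z^\perp$. For all $t>0$ we have $\fd_t\subset\fm_t\subset[\fl,\fg]\subset z^\perp$. Therefore $q_E(t)\ge q_\fp(t)\ge0$ for all $t>0$, and $q_E(t)=q_\fp(t)+1$ for small $t>0$. Again $\Gamma(E)>0$.
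\end{proof}

\subsection{Proof of Theorem \ref{thm:hull}}

\begin{proof}
\textbf{Step 1: reductions.} By the implicit function theorem, the weighted mean is a smooth function of the weights. The hull of at most $N$ points is therefore a null set. Let $n>N$. If $0$ lies in the convex hull of $n$ vectors in $\mathbb{R}^N$, then by Carath\'eodory's theorem it lies in the convex hull of the first vector and $N$ of the others. So $\K(x_1,\ldots,x_n)$ is covered by $\binom{n-1}{N}$ hulls of $N+1$ points, and it suffices to bound $\vol\K(x_0,\ldots,x_N)$.

A hull in a product is contained in the product of the hulls of the projected points. The theorem for the factors thus gives the required bound for the product, and we may assume that $\X$ is irreducible. If $N=2$, then $\X$ is a hyperbolic plane, and the hull lies in a geodesic triangle, whose area is bounded. Assume from now on that $N\ge3$. All constants below are independent of $x_0,\ldots,x_N$.

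Write $y=g(y)o$ with $g(y)\in\exp\fp$, and define $V_i=V_i(y)\in\fp$ by $g(y)^{-1}x_i=\exp(V_i)o$. Let $U$ be the open set of points $y$ at which all $V_i$ are regular and $0$ is in the interior of their convex hull. Differentiating $\sum\lambda_iV_i=0$ shows that the map from weights to means is critical exactly where the $V_i$ are affinely dependent. Its critical values form a null set by Sard's theorem. So do the image of the boundary of the weight simplex and the set where some $V_i$ is not regular. Hence $\vol\K(x_0,\ldots,x_N)=\vol U$.

On $U$, put $u_i=V_i/|V_i|$. There are unique smooth functions $w_i>0$ with
\begin{equation}\label{eq:balance}
\sum_iw_iu_i=0,\qquad\sum_iw_i=1.
\end{equation}
Define $H$, $S$ and $\Delta$ as in Lemma \ref{lem:det}, and let $w_*=\min_iw_i$. The $N+1$ vectors $w_iu_i$ sum to zero, so their $N\times N$ minors all have the same absolute value, which is at most $w_*$. By the Cauchy--Binet formula, $\det S\le(N+1)w_*^2$. Lemma \ref{lem:det} gives
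\begin{equation}\label{eq:gain}
\Delta\ge c\,w_*^{-2\kappa}.
\end{equation}

\medskip\noindent\textbf{Step 2: variation of the weights.} Let $y$ move in $U$, and write $g^{-1}\dot g=A+B$ with $A\in\fp$ and $B\in\fk$. Then $A$ is the velocity of $y$ in the frame $g$, and
\begin{equation}\label{eq:Vdot}
\dot V_i=-\ad V_i\coth(\ad V_i)A-[B,V_i].
\end{equation}
It follows that $\dot u_i=-\widehat H_iA-[B,u_i]$, where
\[
\widehat H_i=\big(\ad V_i\coth(\ad V_i)-u_iu_i^T\big)/|V_i|\ \ge\ |\ad u_i|\quad\text{on }\fp .
\]
Let $\widehat H=\sum_iw_i\widehat H_i\ge H$. When we differentiate \eqref{eq:balance}, the terms in $B$ cancel and we obtain $\sum_i(\dot w_i/w_i)\,w_iu_i=\widehat HA$. The least squared norm of a solution $(c_i)$ of $\sum_ic_iw_iu_i=Y$ is $\langle S^{-1}Y,Y\rangle$. Therefore
\begin{equation}\label{eq:wdot}
\sum_i(\dot w_i/w_i)^2\ \ge\ \langle\widehat HS^{-1}\widehat HA,A\rangle .
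\end{equation}

\medskip\noindent\textbf{Step 3: variation of the Weyl chambers.} Fix a vector $\xi^\circ\in\fa$ on which all positive roots are at least $1$. For regular $V$, let $\xi(V)$ be the unique $K$-conjugate of $\xi^\circ$ in the Weyl chamber of $V$. For matrices, this keeps the ordered eigenspaces of $V$ and replaces its eigenvalues by fixed numbers. Put $\xi_i=\xi(V_i)$.

Fix $i$ and drop it from the notation. Use the roots $\gamma$ that are positive on $V$, and let a subscript $\gamma$ denote the component in $\fp_\gamma$. The map $\xi$ is $K$-equivariant and constant on chambers, so
\[
\dot\xi=\sum_\gamma\frac{\gamma(\xi)}{\gamma(V)}\,\dot V_\gamma .
\]
Write $[B,V]=\sum_\gamma\gamma(V)b_\gamma$ with $b_\gamma\in\fp_\gamma$, and let $C_0$ be the largest norm of a root. By \eqref{eq:Vdot},
\begin{align*}
C_0|\dot\xi|^2&\ge\sum_\gamma\gamma(u)\tanh(\gamma(V))\,\big|\coth(\gamma(V))A_\gamma+b_\gamma\big|^2\\
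&\ge\sum_\gamma\gamma(u)\big(|A_\gamma|^2+2\langle A_\gamma,b_\gamma\rangle\big)
=\langle|\ad u|A,A\rangle+2\langle A,[B,u]\rangle .
\end{align*}
Now average over $i$ with the weights $w_i\le1$. The terms in $B$ cancel again by \eqref{eq:balance}, and
\begin{equation}\label{eq:xidot}
C_0\sum_i|\dot\xi_i|^2\ \ge\ \langle HA,A\rangle .
\end{equation}

\medskip\noindent\textbf{Step 4: a bounded map with Jacobian bounded below.} Let $\eta=\kappa/N$ and
\[
\Psi=(\xi_0,\ldots,\xi_N,\,w_0^\eta,\ldots,w_N^\eta)\ :\ U\to\fp^{N+1}\times\mathbb{R}^{N+1}.
\]
Its values lie in a fixed bounded set. By \eqref{eq:wdot} and \eqref{eq:xidot},
\[
|\dot\Psi|^2\ge c\,w_*^{2\eta}\,\big\langle(H+\widehat HS^{-1}\widehat H)A,A\big\rangle .
\]
From $\widehat H\ge H$ we get $\widehat HH^{-1}\widehat H\ge\widehat H\ge H$, and so
\[
\det(H+\widehat HS^{-1}\widehat H)=\det(H)\det\big(I+S^{-1/2}\widehat HH^{-1}\widehat HS^{-1/2}\big)\ \ge\ \Delta .
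\]
By \eqref{eq:gain}, the squared $N$-dimensional Jacobian of $\Psi$ is at least a constant times $w_*^{2\eta N-2\kappa}=1$. Let $\Psi_I:U\to\mathbb{R}^N$ range over the maps obtained by selecting $N$ orthonormal coordinates of $\Psi$. The Cauchy--Binet formula gives
\begin{equation}\label{eq:jac}
\sum_I|\operatorname{Jac}\Psi_I|\ \ge\ c>0\quad\text{on }U .
\end{equation}

\medskip\noindent\textbf{Step 5: counting preimages.} We use two published results. The real field with the exponential function is o-minimal (Wilkie, 1996). In an o-minimal structure, the members of a definable family of sets have a uniformly bounded number of connected components (van den Dries, 1998, Chapter 3).

Write $y=\exp(Y)o$ and $x_i=\exp(Y_i)o$ with $Y,Y_i\in\fp$. Then $V_i\in\fp$ is determined by
\[
e^{2\ad V_i}=e^{-\ad Y}e^{2\ad Y_i}e^{-\ad Y}.
\]
The exponential of a symmetric matrix is definable through its spectral decomposition. The map $\xi$ is semialgebraic, since the compact linear group $\mathrm{Ad}(K)$ is algebraic. The $u_i$ and $w_i$ are semialgebraic functions of the $V_i$. So $U$ and $\Psi$ are definable jointly in $(Y,Y_0,\ldots,Y_N)$. Hence there is a constant $C$, independent of the vertices, such that every fiber of every $\Psi_I$ has at most $C$ components.

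A point with $\operatorname{Jac}\Psi_I\ne0$ is isolated in its fiber, so each fiber contains at most $C$ such points. As $\Psi_I$ takes values in a fixed bounded set, the area formula gives $\int_U|\operatorname{Jac}\Psi_I|\,d\!\vol\le C'$. Integrating \eqref{eq:jac} over $U$ completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:MA}}

\begin{proof}
\textbf{The Levi form.} Lift a smooth function $F$ on $\M$ to $\widetilde F(g)=F(gg^*)$ on $\mathrm{GL}(d,\mathbb{C})$. Let $p_F(g)$ and $Q_F(g)$ be the gradient and Hessian at $0$ of $A\mapsto F(g\Exp(A)g^*)$, and extend $Q_F$ complex linearly to $\mathbb{C}^{d\times d}$. For $z\in\mathbb{C}$ and $Z\in\mathbb{C}^{d\times d}$,
\[
\Log(e^{zZ}e^{\bar zZ^*})=zZ+\bar zZ^*+\tfrac12|z|^2[Z,Z^*]+O(|z|^3).
\]
Hence
\[
\partial_z\partial_{\bar z}\widetilde F(ge^{zZ})\big|_{z=0}=\tr\big((L_FZ)Z^*\big),\qquad L_F=Q_F+\tfrac12\ad p_F .
\]
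Let $\lambda_F$ be the one-form $\lambda_F(W)=-d\widetilde F(iW)$, and let $\Omega_F=d\lambda_F=2i\partial\bar\partial\widetilde F$. The top power $\Omega_F^{d^2}$ equals $\det L_F$ times a fixed Haar measure. The function $\psi(p_F)\det L_F$ is invariant under right multiplication by unitary matrices, so for a constant $c_d>0$,
\begin{equation}\label{eq:top}
\int_\M\psi(p_F)\det L_F\ d\!\vol=c_d\int_{\mathrm{GL}(d,\mathbb{C})}\psi(p_F)\,\Omega_F^{d^2}.
\end{equation}
Suppose that $\nu$ has compact support. Its Fr\'echet function $F_1$ is then smooth. Since $\tau(x)=\frac x2\coth\frac x2+\frac x2$, at $g=y^{1/2}$ we have $p_{F_1}=p(y)$ and $L_{F_1}=L(y)>0$.

\medskip\noindent\textbf{Deformation.} Let $F_0=\frac12\delta_R(\cdot,\Id)^2$ and $F_s=(1-s)F_0+sF_1$. Write $p_s,\lambda_s,\Omega_s$ for the associated objects. Since $L_{F_s}>0$, the form $\Omega_s$ is nondegenerate, and $\Omega_s(W_s,\cdot)=-\partial_s\lambda_s$ defines a vector field $W_s$. With $\mathcal{L}$ the Lie derivative, Cartan's formula gives $(\partial_s+\mathcal{L}_{W_s})\Omega_s=0$.

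For $A\in\mathcal{H}$, the field $\zeta(g)=g\,iA$ generates right multiplication by unitary matrices, which preserves $\lambda_s$. Therefore $d(\lambda_s(\zeta))=-\Omega_s(\zeta,\cdot)$, and
\[
W_s\big(\lambda_s(\zeta)\big)=\Omega_s(W_s,\zeta)=-\partial_s\lambda_s(\zeta).
\]
As $\lambda_s(\zeta)=2\tr(p_sA)$, this says that $(\partial_s+W_s)p_s=0$. For smooth $\psi$, the top-degree form $\Theta_s=\psi(p_s)\Omega_s^{d^2}$ thus satisfies $\partial_s\Theta_s=-d(\iota_{W_s}\Theta_s)$. Each $F_s$ has Hessian at least the identity, so $|p_s|$ tends to infinity at infinity, uniformly in $s$. The forms $\Theta_s$ therefore have a common compact support. By Stokes' theorem, \eqref{eq:top} takes the same value for $F_0$ and $F_1$. Uniform approximation extends this to continuous $\psi$.

For $F_0$, at $y=\Exp(A)$ the gradient is $A$ and
\[
\det L_{F_0}=\prod_{i<j}\tau(a_i-a_j)\,\tau(a_j-a_i)=1/J(A).
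\]
The common value is therefore $\int_{\mathcal{H}}\psi(A)\,dA$.

\medskip\noindent\textbf{General $\nu$.} Condition $\nu$ on balls of increasing radius. Since $0<\tau(x)\le1+|x|$, the corresponding $p$ and $L$ converge pointwise to those of $\nu$. Fatou's lemma gives the inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pop}}

\begin{proof}
Let $y\in D_\alpha(\nu)$, with weight function $w$. By \eqref{eq:strong} and the Cauchy--Schwarz inequality,
\[
\delta_R(y,\mu)\le\Big|\int(w-1)V_\mu\,d\nu\Big|\le\sigma\sqrt{(1-\alpha)/\alpha}.
\]
We have $p(y)=-\int(1-\alpha w)V_y\,d\nu$ and $\int(1-\alpha w)^2d\nu\le1-\alpha$. Hence
\[
|p(y)|\le\sqrt{1-\alpha}\,\big(\sigma+\delta_R(y,\mu)\big)\le\sigma\sqrt{2(1-\alpha)/\alpha}=\alpha T .
\]
Next, $\tau(x)\ge\max\{0,1+x/2\}$ and $\int wV_y\,d\nu=0$. For either sign, it follows that
\[
\int\tau(\pm\ad V_y)\,d\nu\ \ge\ \alpha\int w\,\tau(\pm\ad V_y)\,d\nu\ \ge\ \alpha I .
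\]
As $\tau(x)-x=\tau(-x)$, these two inequalities read $L\ge\alpha I$ and $L\ge\alpha I+\ad p$. The eigenvalues of $\ad p$ are the differences $p_i-p_j$ of the eigenvalues of $p$. Comparing ordered eigenvalues, we obtain
\[
\det L(y)\ \ge\ \alpha^{d^2}\prod_{i<j}\big(1+|p_i-p_j|/\alpha\big).
\]
Let $\psi(p)$ be the reciprocal of the right-hand side for $|p|\le\alpha T$, and zero otherwise. Then $\psi(p)\det L\ge1$ on $D_\alpha(\nu)$. Applying Lemma \ref{lem:MA} to continuous functions that decrease to $\psi$ gives $\vol D_\alpha(\nu)\le\int\psi$. The substitution $p=\alpha A$ yields the first inequality of the theorem.

The integrand there is at most $1$, which gives the bound $\omega_{d^2}T^{d^2}$. It is also at most $\prod_{i<j}|a_i-a_j|^{-1}$. By Weyl's integration formula, Lebesgue measure on $\mathcal{H}$ induces a multiple of $\prod_{i<j}(a_i-a_j)^2\,da$ on the eigenvalues. The resulting integral is finite and homogeneous in $T$ of degree $d+\binom d2=d(d+1)/2$.
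\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

\begin{proof}
Constants depend only on $d$ and $\alpha$. Let $\beta=\sqrt\alpha$, let $R$ be large, and let $e$ be uniform on the unit sphere of $\mathbb{C}^d$. Put $X=\Exp(-R(ee^*-\Id/d))$. On $\mathbb{R}\times\M_1$, take $\nu=\nu'\otimes\nu''$. Here $\nu'$ is uniform on $\{-R,R\}$, and $\nu''$ mixes a point mass at $\Id$, with weight $\beta$, and the law of $X$. The intrinsic mean is $\Id$, and $\sigma$ is a fixed multiple of $R$. Multiplying weight functions shows that
\[
D_\alpha(\nu)\supset D_\beta(\nu')\times D_\beta(\nu'').
\]
The first factor is an interval of length proportional to $R$. We claim that, for a suitable constant $C$, the second contains
\[
\Lambda=\{y\in\M_1:\lambda_{\min}(y)^d\ge C(\log R)/R\}.
\]

Let $y\in\Lambda$. For large $R$, its eigenvalues lie in $[1/R,R]$. Keep the whole atom at $\Id$, and give $X$ a relative weight $\phi(X)\in[0,1]$. After normalization, the weights are at most $1/\beta$. Since $V_y(\Id)=-\Log y$, it suffices to show that the compact convex set $\{\mathbf{E}[\phi(X)V_y(X)]:0\le\phi\le1\}$ contains $\frac{\beta}{1-\beta}\Log y$. In terms of support functions, it is enough that
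\begin{equation}\label{eq:support}
\mathbf{E}\,\big(\tr(V_y(X)A)\big)_+\ \ge\ \frac{\beta}{1-\beta}\sqrt d\,\log R
\end{equation}
for all traceless $A\in\mathcal{H}$ with $|A|=1$.

Let $\hat e=y^{1/2}e/|y^{1/2}e|$. Then
\[
(R/d)\,\Id-V_y(X)=\Log\big(y+(\exp(R)-1)\,|y^{1/2}e|^2\,\hat e\hat e^*\big).
\]
The argument of the logarithm lies between $R^{-1}\Exp(R\hat e\hat e^*)$ and $R\Exp(R\hat e\hat e^*)$. Operator monotonicity of the logarithm gives
\[
\tr(V_y(X)A)\ \ge\ -R\,\hat e^*A\hat e-\sqrt d\,\log R .
\]
The smallest eigenvalue of $A$ is at most $-1/d$, so $\hat e^*A\hat e\le-1/(2d)$ on a spherical cap of fixed size. Since $\det y=1$, the density of $\hat e$ relative to the uniform distribution is $(\hat e^*y^{-1}\hat e)^{-d}\ge\lambda_{\min}(y)^d$. For large $R$, the left-hand side of \eqref{eq:support} is therefore at least $c\,R\,\lambda_{\min}(y)^d\ge c\,C\log R$. Taking $C$ large proves the claim.

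Let $b=\log(R/(C\log R))$, and let $a_1\ge\cdots\ge a_d$ be the eigenvalues of $\Log y$. Then $\Lambda$ is given by $\sum_{i<d}i(a_i-a_{i+1})\le b$. It contains all $y$ with $a_1-a_2\in[b-d^2-1,\,b-d^2]$ and all other gaps in $[1,2]$. By \eqref{eq:J} and Weyl's formula, the volume has density proportional to $\prod_{i<j}\sinh^2((a_i-a_j)/2)$ in the gaps. On this unit cube, the density is at least $c\exp((d-1)b)$. Hence $\vol\Lambda\ge c\,(R/\log R)^{d-1}$, and the proposition follows.
\end{proof}

\subsection{Proof of Proposition \ref{prop:ties}}

\begin{proof}
Suppose that $X_1\notin\K(X_2,\ldots,X_n)$. Since $V_{X_1}(X_1)=0$, any weights with mean $X_1$ must vanish on $X_2,\ldots,X_n$. Hence $\ZD(\nu_n,X_1)=1/n$. A larger depth therefore implies $\tilde X_1\in\K(\tilde X_2,\ldots,\tilde X_n)$. This hull is independent of $\tilde X_1$, and by Theorem \ref{thm:hull} its volume is at most $v(\M_1)\binom{n-2}{N}$. Conditionally on the hull, the probability that $\tilde X_1$ lies in it and satisfies $f(\tilde X_1)\le\epsilon$ is at most $\epsilon$ times its volume. Adding $\mathbf{P}(f(\tilde X_1)>\epsilon)$ gives the result.
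\end{proof}

\end{document}
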